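# A merging algorithm for the trade-off between total table size and fill-in in triangulation of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian network; Optimal triangulation; Total table size; Minimum fill-in; Treewidth

## Abstract

The cost of junction tree inference is measured by the total table size ($tts$) of a triangulation, whereas a standard heuristic tries to add few fill-in edges. These objectives can disagree badly: on a graph with $n$ vertices, minimizing the total table size can force $\Omega(n)$ times the minimum fill-in. We show that a small loss in the exponent of the table size removes this dependence on $n$.

Suppose that every variable has at least two states, let $\rho$ be the ratio between the logarithms of the largest and smallest numbers of states, and let $0<\varepsilon\le1$. We propose an algorithm, polynomial in the input size and $1/\varepsilon$, that merges any two given triangulations $H_0$ and $H_1$. Its output has total table size $\mathcal O(\varepsilon^{-12})\,tts(H_0)^{1+\varepsilon}$ and $\mathcal O(\rho^2/\varepsilon^3)$ times the fill-in of $H_1$. The same method shows that every graph has a triangulation whose largest clique is within a factor $1+\varepsilon$ of the optimum and whose fill-in is within a factor $\mathcal O(1/\varepsilon^3)$ of the minimum. For integer $\rho$ and small $\varepsilon$, we prove that a fill-in factor of $\Omega(\rho^2/\varepsilon^2)$ is unavoidable. The exact exponent of $1/\varepsilon$ remains open.

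## 1. Introduction

A Bayesian network represents a joint distribution by a directed acyclic graph with one conditional probability table per variable. The junction tree algorithm [1] answers queries about this distribution after the moral graph has been triangulated. It stores one table for each clique, so the quality of a triangulation is measured by its total table size [2,3]. Ottosen and Vomlel [4] and Li and Ueno [5] developed exact search algorithms for this objective. Both start from the triangulation of the minimum fill-in heuristic, which counts added edges and ignores tables.

Li and Ueno also compared the objectives directly [5, Table 4]. On each of nine benchmark networks, their triangulation of minimum total table size had at most one more fill-in edge than the minimum. This raises a basic question: does every network have one triangulation that is good for both objectives?

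Exact optima are known to be incompatible in general. Luce and Ng [6] and Dereniowski and Stański [7] gave graphs in which no triangulation minimizes both treewidth and fill-in. Nested dissection approximates several elimination costs at once, but its factors depend on the number of vertices and on the degree [8]. The closest positive result concerns interval supergraphs. Dereniowski and Stański [7] proved that a graph of pathwidth $p$ has, for each integer $1\le h\le p+1$, an interval supergraph with clique number at most $(1+2/h)(p+1)$ and at most $h+2$ times the minimum number of edges. We know of no such theorem for triangulations.

In this paper, we propose an algorithm that merges two triangulations, one chosen for its small tables and the other for its small fill-in. We obtain two results.

1. Treewidth, weighted treewidth and total table size are each compatible with minimum fill-in. A factor $1+\varepsilon$ in the largest clique size can be achieved with $\mathcal O(1/\varepsilon^3)$ times the minimum fill-in. An exponent $1+\varepsilon$ in the table size can be achieved with $\mathcal O(\rho^2/\varepsilon^3)$ times the minimum fill-in, where $\rho$ is as in the abstract. For total table size, the bound carries an additional factor $\mathcal O(\varepsilon^{-12})$.
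2. A fill-in factor of $\Omega(\rho^2/\varepsilon^2)$ is necessary, for integer $\rho$ and small $\varepsilon$.

There are three significant differences from the interval theorem in [7]. First, we count only the added edges. This is a stronger requirement than counting all edges, because the fill-in can be much smaller than the graph (see [9] for the distinction). Second, we control the number of cliques of every size, which is needed for total table size. Third, the trade-off is provably worse than the linear one for interval supergraphs, even when all edges are counted.

Several of our tools come from earlier work. Section 4 adapts the improvement method of Bellenbaum and Diestel [10] and Korhonen [11], in the form given by Korhonen and Lokshtanov [12]. The first marking stage in Section 5.2 is standard [13,14]. The replacement of a separator by a smaller one in Section 5.3 is in the spirit of typical sequences [15,16]. What is new is the use of these tools to localize the disagreement between two triangulations and to charge its repair to the fill-in edges of one of them.

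Section 2 illustrates the conflict, and Section 3 formulates the merging problem. Section 4 reviews the improvement method. Section 5 presents and analyzes the algorithm. Section 6 derives the bounds for the different objectives, and Section 7 concludes.

## 2. Background

The moral graph of a Bayesian network is obtained by joining every two parents of a common child and dropping the directions of the arcs. A graph is *triangulated* if every cycle of length at least four has a chord. The cliques of a triangulated graph can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree. The intersection of two neighboring cliques is a *separator*.

The following example shows why exact optimality must be relaxed.

**Example 1.** Take four disjoint complete sets $A_1,A_2,B_1,B_2$ of binary variables, of sizes $3,3,1$ and $n-7$. Join every vertex of $A_1\cup A_2$ to every vertex of $B_1\cup B_2$. A triangulation must complete $A_1\cup A_2$ or $B_1\cup B_2$, since otherwise a chordless four-cycle remains. Either choice suffices.

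The first choice adds nine edges and creates a table of size $2^{n-1}$. The second adds $n-7$ edges and creates two tables of size $2^{n-3}$. Hence every triangulation of minimum width or minimum total table size has at least $(n-7)/9$ times the minimum fill-in.

## 3. The triangulation problem

### 3.1. Notation and definitions

Let $G$ be a graph with vertex set $V$. For $S\subseteq V$, let $\mathcal N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$, and let $\mathcal N[S]=S\cup\mathcal N(S)$. Neighborhoods and connectivity refer to $G$ unless another graph is named. A *clique* is a maximal complete set.

A *triangulation* of $G$ is a triangulated supergraph $H$ on $V$. We write $fill(H)$ for the number of its edges that are not in $G$, $\omega(H)$ for its largest clique size, and $n_j(H)$ for the number of its cliques with at least $j$ vertices.

Each vertex $v$ has $|sp(v)|\ge2$ states. The table size of a set $K$ is $ts(K)=\prod_{v\in K}|sp(v)|$. The sum and the maximum of $ts(K)$ over the cliques of $H$ are denoted by $tts(H)$ and $mts(H)$. The latter is the weighted treewidth objective of [5]. We put
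$$\rho=\frac{\max_v\log|sp(v)|}{\min_v\log|sp(v)|}.$$

A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. The bags containing a given vertex must form a nonempty subtree, and both ends of each edge must share a bag. We use the following standard facts; see [17,18] for the first three.

- **(F1)** Given an elimination order, let $K$ be the component containing $v$ in the subgraph induced by $v$ and its predecessors. The neighbors of $v$ at its elimination are exactly $\mathcal N(K)$. If $d(v)$ denotes their number, the filled-in graph has $\sum_v d(v)$ edges. Each of its cliques equals $\{v\}\cup\mathcal N(K)$ for some $v$.
- **(F2)** Triangulated graphs are the intersection graphs of subtrees of a tree. Pairwise intersecting subtrees have a common node.
- **(F3)** A triangulated graph has an elimination order that adds no edges and ends with any prescribed complete set.
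- **(F4)** $|\mathcal N(S\cap S')|+|\mathcal N(S\cup S')|\le|\mathcal N(S)|+|\mathcal N(S')|$.

### 3.2. The merging problem

Until the end of Section 5 we ignore state spaces. We fix two triangulations $H_0,H_1$ of $G$, put $w=\omega(H_0)$, and fix an integer $t$ with $0\le t<w$.

From $H_0$ we take a junction tree and insert a node for the separator on each edge. Call this tree $T$, and let $B_x$ be the bag of node $x$. Thus $T$ has *clique nodes* and *separator nodes*. The *defect* of a vertex set $S$ is
$$\delta(S)=\min_x|S\setminus B_x|.$$
It is the number of vertices that must be deleted from $S$ to leave a complete set of $H_0$.

From $H_1$ we take an elimination order $\pi$ that adds no edges to $H_1$. Let $b(v)$ be the number of later neighbors of $v$ in $H_1$, and let $P(v)$ be the set of its later neighbors in $G$. Then $P(v)$ is complete in $H_1$.

A vertex is *heavy* if it is incident with more than $t$ fill-in edges of $H_1$. There are at most $2\,fill(H_1)/(t+1)$ heavy vertices. A vertex $v$ is *good* if it is not heavy and $\delta(P(v))\le2t$.

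**Lemma 1.** *Let $S$ be complete in $H_1$, and let $x$ be a node of $T$. If $S\setminus B_x$ contains $g$ heavy vertices, then $\delta(S)\le g+t$.*

**Proof.** Delete these $g$ vertices, and call the remaining set $S'$. We may assume that $S'\not\subseteq B_x$. Choose $u\in S'$ whose subtree is farthest from $x$, and let $y$ be the node of that subtree nearest to $x$. Then $u\notin B_x$, so $u$ is not heavy. Every $H_0$-neighbor of $u$ in $S'$ belongs to $B_y$. Each vertex of $S'\setminus B_y$ is therefore joined to $u$ by a fill-in edge of $H_1$, and there are at most $t$ of them. □

## 4. Previous work on improving tree decompositions

This section adapts two arguments of Korhonen and Lokshtanov [12]. We include proofs because we need to control the degree of each vertex and the contents of each bag.

For $v\in C\subseteq V$, let $C_v$ be the component containing $v$ in the subgraph induced by $v$ and the vertices of $C$ that precede it in $\pi$. Call $C$ *safe* if $|\mathcal N(C_v)|\le b(v)$ for all $v\in C$. By (F1), every component of $G$ is safe.

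We always have $P(v)\subseteq\mathcal N(C_v)$. Hence, if $C$ is safe and $v$ is not heavy, then
$$|\mathcal N(C_v)\setminus P(v)|\le t. \tag{1}$$

A set $E\subseteq D$ is *closed in $D$* if $|\mathcal N(E')|\ge|\mathcal N(E)|$ whenever $E\subseteq E'\subseteq D$.

**Lemma 2.** *If $D$ is safe and $E$ is closed in $D$, then $E$ is safe.*

**Proof.** For $v\in E$, the set $E_v$ is a component of $G[E\cap D_v]$. By (F4),
$$|\mathcal N(E_v)|\le|\mathcal N(E\cap D_v)|\le|\mathcal N(D_v)|+|\mathcal N(E)|-|\mathcal N(E\cup D_v)|\le b(v).\qquad\square$$

Fix $C\subseteq V$ and put $A=\mathcal N(C)$. For $L\subseteq C$, the graph $torso(L)$ has vertex set $A\cup L$. The set $A$ is complete in it, and two vertices are also adjacent if $G$ has a path between them with all inner vertices in $C\setminus L$.

**Lemma 3** (Pulling, after [12]). *Let $X\subseteq L\subseteq C$, and call the components of $G[C\setminus X]$ pieces. In polynomial time, we can modify $L$ and a given tree decomposition of $torso(L)$, keeping $X\subseteq L\subseteq C$, so that every component of $G[C\setminus L]$ is closed in its piece. None of the following quantities increases:*

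- *the size of $L$ or of any bag;*
- *the number of vertices that any bag has in any piece;*
- *for any $h$, the number of vertices that lie in bags of size at least $h$.*

**Proof.** Suppose that a component $E$ is not closed in its piece $D$. By a minimum cut computation, choose $E'$ with $E\subseteq E'\subseteq D$ that minimizes $|\mathcal N(E')|$.

There are disjoint paths $P_s$, one from each $s\in\mathcal N(E')$ to $\mathcal N(E)$, with $P_s\setminus\{s\}\subseteq E'\setminus E$. Otherwise, Menger's theorem gives a separator of size less than $|\mathcal N(E')|$ in $G[\mathcal N[E']\setminus E]$. The set reachable from $E$ without entering this separator would contradict the choice of $E'$.

Put $L'=(L\setminus E')\cup(\mathcal N(E')\cap D)$. For $s\in\mathcal N(E')$, let $\beta(s)=P_s\cap(A\cup L)$. For every other $u\in A\cup L'$, let $\beta(u)=\{u\}$. These sets are nonempty, disjoint and connected in $torso(L)$. We check that adjacent vertices $u,u'$ of $torso(L')$ have adjacent sets.

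If both are in $A$, this holds because $u\in\beta(u)$ and $u'\in\beta(u')$. If both are in $\mathcal N(E')$, their paths end in $\mathcal N(E)$, which is complete in $torso(L)$. Otherwise, say $u\notin\mathcal N[E']$. A path from $u$ to $u'$ through $C\setminus L'$ cannot enter $E'$, so its inner vertices lie in $C\setminus L$. If $u'\in\mathcal N(E')$, continue along $P_{u'}$ to its first vertex in $A\cup L$. This gives the required edge.

Replace each bag by the set of vertices $u$ for which $\beta(u)$ meets it. The result is a tree decomposition of $torso(L')$. The sets $\beta(u)$ are disjoint, and $\beta(u)$ lies in a piece whenever $u$ does. Therefore none of the stated bag counts increases. Finally, $\mathcal N(E)\subseteq(A\cup L)\cap\mathcal N[E']$ and $|\mathcal N(E')|<|\mathcal N(E)|$ give $|L'|<|L|$. Repeating the step proves the lemma. □

## 5. New algorithm

### 5.1. Tasks and zones

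The algorithm follows $H_1$ wherever few heavy vertices occur. Elsewhere it moves a small set of vertices later in the order and arranges them according to $H_0$. Safety ensures that no other vertex has a larger degree than in $H_1$.

A *task* is a nonempty connected safe set $C$ with $\delta(\mathcal N(C))\le9t$. The sets $C_v$ are nested or disjoint, so they define a rooted tree on $C$, whose root is the last vertex of $C$ in $\pi$. If $u$ is the parent of $v$, then
$$\mathcal N(C_v)\subseteq\mathcal N(C_u)\cup\{u\}. \tag{2}$$

The *zone* $X$ of $C$ is obtained by starting with the root and repeatedly adding children that are not good. We write $A=\mathcal N(C)$ and $Y=A\cup X$. By (2), $P(v)\subseteq Y$ for all $v\in X$.

Each *piece* $D$, that is, each component of $G[C\setminus X]$, equals $C_v$ for a good vertex $v$. Thus $D$ is safe, and (1) gives
$$\delta(\mathcal N(D))\le3t. \tag{3}$$
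In particular, every piece is a task. A zone is *easy* if it contains at most $t$ heavy vertices, and *hard* otherwise.

**Algorithm 1** Merging two triangulations.

```
 1: function Merge(G, H0, H1, t)
 2:     for each component C of G do ProcessTask(C)
 3:     return the filled-in graph H* of the resulting order
 4: procedure ProcessTask(C)
 5:     Let X be the zone of C
 6:     if X is easy then
 7:         for each piece D do ProcessTask(D)
 8:         Append X to the order, sorted by π
 9:     else
10:         Mark nodes of T                                  ▷ Section 5.2
11:         Build L and a tree decomposition of torso(L)     ▷ Section 5.3
12:         Apply Lemma 3
13:         for each component E of G[C \ L] do ProcessTask(E)
14:         Complete the bags, choose an order by (F3) that ends with A,
            and append its restriction to L
```

Every task is eliminated before its neighborhood. Hence a vertex $v$ of an easy zone has $d(v)=|\mathcal N(C_v)|\le b(v)$ in the output order. Let $\kappa(v)$ be the size of a largest clique of $H_0$ containing $v$.

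**Lemma 4.** *Let $v$ belong to an easy zone $X$. If $v$ is not heavy, then $d(v)+1\le\kappa(v)+12t$. If $v$ is heavy, then either $d(v)+1\le|A|+t$, or $d(v)+1\le\kappa(u)+13t$ for some $u\in X$.*

**Proof.** Choose $x$ with $|A\setminus B_x|\le9t$. Then $P(v)\setminus B_x$ contains at most $10t$ heavy vertices, so $\delta(P(v))\le11t$ by Lemma 1. Since $v$ is adjacent to all of $P(v)$, we get $|P(v)|+1\le\kappa(v)+11t$. The first bound follows from (1).

For a heavy vertex, apply (2) up to its nearest nonheavy ancestor $u$, or up to the root if there is none. This path contains at most $t$ heavy vertices. □

### 5.2. Marking the junction tree

Fix a task whose zone contains $q\ge t+1$ heavy vertices. Restrict $T$ to the subtree of nodes whose bags meet $C$. By (F2), every complete set of $H_0$ inside $\mathcal N[C]$ lies in a remaining bag.

Root this subtree at a node $r$ for which $A_0=A\setminus B_r$ has at most $9t$ vertices. Attach to $r$ one extra leaf with the same bag; it will never be marked. The *top* of a vertex of $\mathcal N[C]$ is the highest node containing it.

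Let $W$ consist of the heavy vertices of $Y\setminus B_r$ and the last vertex of $C$. Then $|W|\le q+9t+1\le10q$. Place one *token* at the top of each vertex of $W$, and mark nodes in three stages.

1. Working upward, mark a node if more than $t$ tokens remain in its subtree after the subtrees of previously marked nodes are discarded. Then mark $r$, and close the marked set under lowest common ancestors. Call all these nodes *primary*.
2. For each primary node $y\ne r$, let $x$ be its nearest primary proper ancestor. Along the path from $x$ to $y$, the function
$$\psi(z)=|B_x\setminus B_z|+|B_y\cap B_z|$$
is nondecreasing and at most $2w$. For each value of $\lfloor\psi/(t+1)\rfloor$, mark the first and last nodes of the path with that value.
3. For each marked clique node, mark its parent, if any, and every child whose subtree contains a token.

Stage 3 marks only separator nodes, whose bags are contained in bags already marked.

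A *region* is either a component of the unmarked nodes or an edge between two marked nodes. Regions of the second kind are *trivial*. The bag $B_R$ of a region $R$ is the union of the bags of its nodes and of its marked neighbors. Marked nodes and regions alternate in a tree $T'$, whose bags restrict to a tree decomposition of $H_0[\mathcal N[C]]$.

For a node $z$ of $T'$, define its *core* by $K_z=(B_z\cap Y)\cup A_0$.

**Lemma 5.** *The marking has the following properties.*

1. *The set $X$ and the marked bags together contain at most $157\,qw^2/(t+1)^2$ vertices.*
2. *Every region has one or two marked neighbors. If $R$ is nontrivial and $x$ is one of them, then $|K_R|\le|B_x\cap Y|+11t$. If $x$ is the only one and $R$ contains no token, then $K_R=K_x$.*
3. *For each piece $D$, only $\mathcal O(w^2)$ marked nodes $x$ satisfy $B_x\cap C\subseteq D$.*

**Proof.** Each component of the nonprimary nodes contains at most $t$ tokens and has at most two primary neighbors. Call a vertex of $Y\setminus A_0$ *private* if it lies in no primary bag.

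First, we show that every private vertex belongs to $W$. The vertices of $A\setminus A_0$ and the heavy vertices of $X\setminus W$ lie in $B_r$. Any other $v\in X\setminus W$ is neither heavy nor good, so $\delta(P(v))>2t$. By Lemma 1, more than $t$ heavy vertices of $P(v)$ are missing from the bag at the top of $v$. They are adjacent to $v$, so their tops lie in the subtree of nodes containing $v$, strictly below its top. That subtree therefore contains more than $t$ tokens, and hence a primary node.

*Property 1.* There are at most $2|W|/(t+1)+1\le21q/(t+1)$ primary nodes. Stage 2 multiplies this number by at most $4w/(t+1)+3\le7w/(t+1)$. The marked bags thus contain at most $147\,qw^2/(t+1)^2$ vertices. At most $|W|\le10q$ vertices of $X$ lie outside them.

*Property 2.* A nontrivial region $R$ lies in one component of the nonprimary nodes, so $B_R$ contains at most $t$ private vertices. If $R$ has a single marked neighbor $x$, then every vertex of $K_R\setminus K_x$ is private and has its token in $R$. This proves both assertions for such regions.

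Otherwise, $R$ has exactly two marked neighbors $x',y'$, lying in this order on a stage 2 path from $x$ to $y$. An unmarked node lies between them, so $\psi(y')-\psi(x')\le t$. Every nonprivate vertex of $K_R\setminus A_0$ lies in $B_x\cap B_{x'}$ or in $B_y\cap B_{y'}$. By the definition of $\psi$, at most $t$ such vertices are missing from $B_{x'}$, and at most $t$ from $B_{y'}$. Adding the private vertices and $A_0$ gives the bound.

*Property 3.* All marked nodes lie in the union $T_W$ of the paths from $r$ to the tokens. Let $U$ be the set of nodes $x$ of $T_W$ with $B_x\cap C\subseteq D$.

Every component of $G[C\setminus D]$ meets $\mathcal N(D)$, so by (3) there are at most $w+3t$ such components. The nodes of $T_W$ whose bags meet one component form a subtree. Hence $T_W-U$ has $\mathcal O(w)$ components. Contract each of them to a node.

Every token in $U$ belongs to a vertex of $A_0$, and every leaf of $T_W$ carries a token. The contracted tree therefore has $\mathcal O(w)$ leaves. Apart from $\mathcal O(w)$ nodes, $U$ consists of $\mathcal O(w)$ paths of nonroot nodes, each having no token and exactly one child in $T_W$. No such node is primary. Each of these paths thus receives $\mathcal O(w)$ marks in stage 2, and consequently $\mathcal O(w)$ marks in stage 3. □

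### 5.3. Replacing the pieces by fronts

Completing $\mathcal N(D)$ for one piece $D$ enlarges the bags by at most $3t$. Doing so for all pieces can enlarge them much more. We avoid this by representing each piece at each marked node by a small set, called its *front*, and changing the fronts one at a time.

Fix a piece $D$. By (3), some region $R_D$ satisfies $|\mathcal N(D)\setminus B_{R_D}|\le3t$. Root $T'$ at $R_D$. For a marked node $x$, let $Z_x$ be the set of vertices of $\mathcal N(D)$ that occur only strictly below $x$.

Working upward, with $y$ ranging over the grandchildren of $x$, put
$$S'_x=\Big(Z_x\setminus\bigcup_yZ_y\Big)\cup\bigcup_yS_{D,y}.$$
If $|B_x\cap D|<|S'_x|$, call $x$ a *cut node* of $D$ and set $S_{D,x}=B_x\cap D$. Otherwise, set $S_{D,x}=S'_x$. The sets $Z_y$ are disjoint subsets of $Z_x$, so induction gives $|S_{D,x}|\le|Z_x|$. Therefore
$$|S_{D,x}|\le\min\{3t,\ |B_x\cap D|\}. \tag{4}$$

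Let $L_D$ be the union of the fronts at the cut nodes. Over the whole recursion, the first term of $S'_x$ introduces at most $3t$ vertices, and each cut node reduces the size by at least one. Hence there are at most $3t$ cut nodes, and
$$\Big|\bigcup_xS_{D,x}\Big|\le9t^2+3t. \tag{5}$$

Put $L=X\cup\bigcup_DL_D$. We now define new bags. A marked node $x$ receives $K_x\cup\bigcup_DS_{D,x}$.

For a region $R$ with neighbors $x,y$, list the pieces as $D_1,\dots,D_h$ in nondecreasing order of $|S_{D,y}|-|S_{D,x}|$. Replace $R$ by a path of $h$ nodes, running from $x$ to $y$, whose $i$-th bag is
$$K_R\ \cup\ \bigcup_{l\le i}S_{D_l,y}\ \cup\ \bigcup_{l\ge i}S_{D_l,x}. \tag{6}$$
If $R$ has only one neighbor $x$, or if there are no pieces, it receives the single bag $K_R\cup\bigcup_DS_{D,x}$.

Finally, for a marked node $x$, put
$$\sigma(x)=|B_x\cap Y|+\sum_D\min\{3t,|B_x\cap D|\}\ \le\ |B_x|.$$

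**Lemma 6.** *The new bags form a tree decomposition of $torso(L)$. Each has at most $6t$ vertices in any piece. Each has size at most $\sigma(x)+14t$, where $x$ is its own marked node or a suitable neighbor of its region.*

**Proof.** *Sizes.* The bound $6t$ follows from (4). The sequence
$$\sum_{l\le i}|S_{D_l,y}|+\sum_{l>i}|S_{D_l,x}|\qquad(0\le i\le h)$$
is convex, so it is largest at an end. The size of (6) is at most its $i$-th term plus $|K_R|+3t$. For nontrivial regions, the bound now follows from (4) and Lemma 5. For a trivial region, one neighboring bag contains the other, and we use the larger one. The remaining bags are immediate.

*Subtree condition.* The bags containing a vertex $u\in Y$ through their cores form a subtree. If $u\in S_{D,x}\cap Y$, then, in the rooting for $D$, either $u$ lies in the core of a child region of $x$, or $u\in S_{D,y}$ for a grandchild $y$. In the second case, $u$ belongs to all bags (6) between $x$ and $y$. By induction, all occurrences of $u$ are connected to its core occurrences.

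Similarly, every occurrence of $u\in L_D$ is connected to a cut node containing $u$. Consider the path in $T'$ between two such cut nodes. All its original bags contain $u$. Moving upward from either end, we see that $u$ belongs to the front at every marked node of the path: a cut node takes it from its bag, and any other node inherits it. The occurrences of $u$ are therefore connected.

*Edges.* The set $A$ lies in $K_r$, and each edge of $G[Y]$ lies in a core. For the other edges, fix a piece $D$ and a component $\Gamma$ of the forest obtained by deleting its cut nodes from $T'$. We claim that one new bag contains every vertex $u\in L_D\cup\mathcal N(D)$ that occurs in $\Gamma$.

The highest node of $\Gamma$ is a region $R$. If $u\in L_D$, then $u$ lies in the front of a cut node adjacent to $\Gamma$. Either that node is a neighbor of $R$, or $u$ is inherited upward through $\Gamma$ to a child of $R$.

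If $u\in\mathcal N(D)$, then either $u\in K_R$, or the highest occurrence of $u$ is a region of $\Gamma$ below $R$. In the latter case, $u$ enters the front at the parent of that region and is again inherited up to a child of $R$. Thus the bag for $D$ in the region $R$ proves the claim.

Every edge between $L_D$ and $L_D\cup\mathcal N(D)$ occurs in a region, and hence in some $\Gamma$. Each component $E$ of $G[D\setminus L_D]$ avoids the bags of all cut nodes, so it occurs within a single $\Gamma$. Every vertex of $\mathcal N(E)$ occurs there too. The claim therefore covers all remaining edges of $torso(L)$. □

### 5.4. Analysis of the algorithm

We first check line 13 of Algorithm 1. After Lemma 3 is applied, each component $E$ is closed in its piece $D$, so it is safe by Lemma 2. Its neighborhood is complete in the torso and hence lies in one bag. Thus $\mathcal N(E)$ consists of vertices of $\mathcal N(D)$ and at most $6t$ vertices of $D$. By (3), $E$ is a task.

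Every task appends at least one vertex to the order, so the algorithm runs in polynomial time.

A large bag of $H_0$ can be used by many zones. The next lemma shows that this does not create too many large cliques.

**Lemma 7.** *For every $j\ge1$, we have $n_{j+26t}(H^*)=\mathcal O(w^6)\,n_j(H_0)$.*

**Proof.** Put $\nu=n_j(H_0)$. Let $\Lambda$ be the union of the cliques of $H_0$ with at least $j$ vertices. Then $|\Lambda|\le w\nu$, and at most $2\nu$ nodes of $T$ have bags of size at least $j$.

By (F1), it suffices to count vertices with $d(v)+1\ge j+26t$. We repeatedly use the fact that a family of distinct nonempty subsets of an $s$-element set, any two nested or disjoint, has at most $2s$ members.

*Wide tasks.* Call a task $C$ *wide* if $|\mathcal N(C)|\ge j+9t$. Its neighborhood contains a complete set of $H_0$ of size $j$. By (F2), that set shares a bag with a vertex of $C$, so $C$ meets $\Lambda$.

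Tasks with the same nonempty intersection with $\Lambda$ form a chain in the recursion, and there are at most $2|\Lambda|$ chains. Suppose that a wide task $E$ is not first in its chain. Let $D$ be the piece of its parent task that contains it, and let $v$ be the last vertex of $D$ in $\pi$. Since $E$ is closed in $D$, we have $|\mathcal N(D)|\ge j+9t$. Since $v$ is good, (1) gives $v\in\Lambda$.

It follows that $v\in E$. Then $v$ belongs to the zone of $E$, so $E$ is last in its chain. Hence there are at most $4|\Lambda|$ wide tasks.

There are also at most $6|\Lambda|$ pairs $(C,D)$ in which $C$ is wide and $D$ is a piece of $C$ meeting $\Lambda$. Indeed, at most one pair per task has $D\cap\Lambda=C\cap\Lambda$. For the other pairs, the sets $D\cap\Lambda$ are distinct and are nested or disjoint.

*Easy zones.* By Lemma 4, a counted vertex of an easy zone either belongs to $\Lambda$, or is heavy and belongs to a zone that meets $\Lambda$ or whose task is wide. There are $\mathcal O(w|\Lambda|)$ such vertices.

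*Hard zones.* A counted vertex appended on line 14 lies in a torso bag of size at least $j+26t$. By Lemma 3, we may count the vertices of such bags before pulling. By Lemma 6, each such bag belongs to a marked node $x$ with $\sigma(x)\ge j+12t$, or to a region adjacent to it. Call these nodes *critical*.

The bags at a marked node $x$ and its adjacent regions contain $\mathcal O(w^3)$ vertices in total. A separator node has at most three adjacent regions, each involving $\mathcal O(w)$ vertices. At a clique node, stage 3 ensures that every adjacent region is trivial or has no token and no other neighbor. These regions involve only $K_x$ and the fronts of the at most $w$ pieces meeting $B_x$, so (5) applies.

It remains to count critical nodes over all tasks. Each has $|B_x|\ge j$, and there are two cases.

- *$B_x\cap C$ is not contained in one piece.* Then $C$ is the smallest task with this intersection with $B_x$. For a fixed $x$, there are at most $2w$ such tasks. This case occurs at most $4w\nu$ times.
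- *$B_x\cap C$ is contained in a piece $D$.* Then $\sigma(x)\le|A|+3t$, so $C$ is wide, and $D$ meets $\Lambda$. By Lemma 5, this case occurs $\mathcal O(w^2|\Lambda|)$ times.

There are therefore $\mathcal O(w^3\nu)$ critical occurrences, which proves the lemma. □

We can now derive the merging theorem.

**Theorem 1** (Merging). *Let $H_0,H_1$ be triangulations of $G$, let $w=\omega(H_0)$, and let $0\le t<w$ be an integer. Algorithm 1 computes in polynomial time a triangulation $H^*$ such that*

1. *$\omega(H^*)\le w+14t$;*
2. *$n_{j+26t}(H^*)=\mathcal O(w^6)\,n_j(H_0)$ for every $j\ge1$;*
3. *$fill(H^*)\le\Big(1+\dfrac{314\,w^2(w+14t)}{(t+1)^3}\Big)\,fill(H_1)$.*

**Proof.** Lemma 4 and $|A|\le w+9t$ give the first bound for vertices of easy zones. On line 14, all of $C\setminus L$ has already been eliminated. By (F1), each vertex of $L$ and its neighbors at elimination lie in one torso bag. Lemmas 3 and 6 give the first bound for these vertices. The second bound is Lemma 7.

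The zones are disjoint. Lemma 5 and the bound on the number of heavy vertices show that the sets $L$ have total size at most
$$\frac{157\,w^2}{(t+1)^2}\cdot\frac{2\,fill(H_1)}{t+1}.$$
Their vertices have $d(v)<w+14t$, and all other vertices have $d(v)\le b(v)$. Summing the degrees gives
$$|E(H^*)|\le|E(H_1)|+\frac{314\,w^2(w+14t)}{(t+1)^3}\,fill(H_1).$$
Subtracting $|E(G)|$ from both sides gives the third bound. □

## 6. Triangulation with different objective functions

Let $\phi$ denote the minimum fill-in of $G$, and let $\tau$ denote its minimum total table size.

### 6.1. Upper bounds

Taking optimal inputs and $t=\lfloor\varepsilon w/14\rfloor$ in Theorem 1 gives the result for treewidth.

**Corollary 1.** *For $0<\varepsilon\le1$, every graph of treewidth $k$ has a triangulation $H$ with $\omega(H)\le(1+\varepsilon)(k+1)$ and $fill(H)=\mathcal O(\varepsilon^{-3})\,\phi$.*

Next, we take the state spaces into account.

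**Theorem 2.** *Given triangulations $H_0,H_1$ and $0<\varepsilon\le1$, we can compute, in time polynomial in the input size and $1/\varepsilon$, a triangulation $H$ with*
$$mts(H)\le mts(H_0)^{1+\varepsilon},\qquad tts(H)=\mathcal O(\varepsilon^{-12})\,mts(H_0)^{\varepsilon}\,tts(H_0),$$
$$fill(H)=\mathcal O(\rho^2\varepsilon^{-3})\,fill(H_1).$$
*In particular, some triangulation has total table size $\mathcal O(\varepsilon^{-12})\,\tau^{1+\varepsilon}$ and fill-in $\mathcal O(\rho^2\varepsilon^{-3})\,\phi$.*

**Proof.** Put $M=\lceil4/\varepsilon\rceil$ and $\lambda=(\min_v|sp(v)|)^{1/M}$. Let $m_v$ be the least integer with $\lambda^{m_v}\ge|sp(v)|$. Then $M\le m_v\le2\rho M$.

Replace each vertex $v$ by a complete block of $m_v$ vertices, and join two blocks completely when the original vertices are adjacent. This turns $G,H_0,H_1$ into $G',H_0',H_1'$. The last two graphs are triangulated by (F2). If $K'$ is the union of the blocks of $K\subseteq V$, then
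$$ts(K)\le\lambda^{|K'|}\le ts(K)^{1+1/M}. \tag{7}$$

Apply Theorem 1 with $w=\omega(H_0')$ and $t=\lfloor\varepsilon w/208\rfloor$, obtaining $H^*$. Join $u$ and $v$ in $H$ when their blocks are completely joined in $H^*$. To see that $H$ is triangulated, represent $H^*$ by subtrees and assign to $v$ the intersection of the subtrees of its block. By (F2), these subtrees represent $H$.

Each fill-in edge of $H$ accounts for at least $M^2$ fill-in edges of $H^*$, while $fill(H_1')\le4\rho^2M^2\,fill(H_1)$. This proves the fill-in bound.

Write $\Omega=mts(H_0)$. By (7), $\lambda^w\le\Omega^{1+\varepsilon/4}$ and $\lambda^{26t}\le\Omega^{\varepsilon/4}$. Hence $mts(H)\le\lambda^{w+14t}\le\Omega^{1+\varepsilon}$.

The graph $H^*$ has at most $|V(G')|\le w\,n_1(H_0')$ cliques. Together with Theorem 1, this shows that, for every $j\ge1$, only $\mathcal O(w^6)\,n_j(H_0')$ of its cliques $K$ satisfy $\max\{1,|K|-26t\}\ge j$. The block unions of distinct cliques of $H$ lie in distinct cliques of $H^*$. Summation by parts and (7) now give
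$$tts(H)\le\sum_{K\text{ clique of }H^*}\lambda^{|K|}=\mathcal O(w^6)\,\lambda^{26t}\sum_{K\text{ clique of }H_0'}\lambda^{|K|}=\mathcal O(w^6)\,\Omega^{\varepsilon/2}\,tts(H_0).$$
Finally, $w\le2M\log_2\Omega$, so $w^6=\mathcal O(\varepsilon^{-12})\,\Omega^{\varepsilon/2}$. □

### 6.2. A lower bound

In the following networks, a triangulation with small fill-in processes certain chains of vertices separately. A triangulation with small tables must advance along many of the chains together.

**Theorem 3.** *There are constants $c,\varepsilon_0>0$ with the following property. For every integer $\rho\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a Bayesian network whose variables have $2$ or $2^\rho$ states, such that $\phi>0$ and every triangulation $H$ with $mts(H)\le\tau^{1+\varepsilon}$ satisfies*
$$fill(H)\ge c\,\rho^2\varepsilon^{-2}\,\phi.$$

**Proof.** Put $m=\lfloor1/(2\varepsilon)\rfloor-4$, $p=\rho m^2$ and $s=p^2$. We take $\varepsilon_0$ small enough that $m$ is large. The graph $G$ has three parts.

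- A complete set $Q$ contains one vertex for each *level* $j\in\{1,\dots,m\}$ and each ordered pair $(a,b)\in\{1,\dots,p\}^2$. At level $m$, it contains three such vertices instead of one. Thus $|Q|=(m+2)s$.
- For each $a$, a *chain* consists of complete layers $L_{a,1},\dots,L_{a,m}$, where $|L_{a,j}|=\rho jp$. Consecutive layers are completely joined. Each vertex of $Q$ indexed by $(j,a,b)$ is joined to all of $L_{a,j}\cup L_{b,j}$.
- A complete set $Z$ of size $4s$ is completely joined to every last layer $L_{a,m}$.

Chain vertices have two states, and the other vertices have $2^\rho$ states. Define the *weight* of a set $K$ as $\rho^{-1}\log_2ts(K)$. A vertex of $Q\cup Z$ has weight one, and $L_{a,j}$ has weight $jp$.

The network has the vertices of $G$ as roots and one binary child for each edge of $G$. Its moral graph adds a simplicial vertex of degree two for each edge. These vertices can be eliminated first without fill-in, and their cliques have weight at most three. The network has $n\le s^4$ variables.

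*Minimum fill-in.* Eliminate each chain in increasing order of layers, and then complete $Q\cup Z$. There are at most $\rho m^2s$ chain vertices. Each receives fill-in edges only to the at most $2p(m+2)$ vertices of $Q$ adjacent to its chain. Hence
$$\phi\le2(m+2)s^2+4(m+2)s^2. \tag{8}$$

*Minimum table size.* Start with the bag $Q$. For $j=1,\dots,m$, process the chains one at a time, adding $L_{a,j}$ and then removing $L_{a,j-1}$ if $j>1$. After all chains are processed, remove level $j$ of $Q$. After the last round, add $Z$.

Every round starts with weight $(m+2)s$ and increases it by at most $s+mp\le2s$. The last bag has weight $(m+4)s$. Thus $\tau\le n\,2^{\rho(m+4)s}$, and
$$(1+\varepsilon)\log_2\tau\le\rho(m+4)s+\rho s/2+8\log_2s\le\rho(m+5)s.$$

*Necessary fill-in.* Let $H$ satisfy the hypothesis, and restrict it to $G$. Every bag of a junction tree then has weight at most $(m+5)s$. In particular, no bag contains $Q\cup Z$.

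Consider the path from a bag containing $Q$ to a bag containing $Z$. Insert subsets of its bags so that consecutive bags differ by one vertex. Let $B$ be any bag before the first one that contains all of $Z$.

Let $\ell_a$ be the largest $j$ with $L_{a,j}\subseteq B$, or zero if there is none. Let $x_j$ be the fraction of chains with $\ell_a\ge j$. The mean of the $\ell_a$ is $\mu=\sum_jx_j$. Put $u=|Q\setminus B|/s$.

The bag $B$ separates $Q\setminus B$ from the nonempty set $Z\setminus B$. Hence a vertex of $Q$ indexed by $(j,a,b)$ can be missing from $B$ only if $\ell_a,\ell_b\ge j$. This observation and the weight bound give
$$u\le\sum_jx_j^2+2x_m^2,\qquad \mu+\frac{|B\cap Z|}{s}\le u+3. \tag{9}$$

It follows that $|\mu-u|\le3$ and $\sum_jx_j(1-x_j)\le5$. The mean of $|\ell_a-\ell_b|$ over ordered pairs is $2\sum_jx_j(1-x_j)\le10$. By convexity, the mean of $|\ell_a-\mu|$ is also at most $10$. Therefore at least half of the chains satisfy
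$$|\ell_a-u|\le23. \tag{10}$$

At the last bag under consideration, $|B\cap Z|=4s-1$. Then (9) gives $2x_m^2\ge1-1/s$, so $x_m\ge1/2$ and $u\ge m/2-3\ge m/3$. Since $u$ starts at zero and changes by at most $1/s$ per step, it takes every integer value in $[m/4,m/3]$.

Choose one bag for each multiple of $50$ in this interval. By (10), each chosen bag contains whole layers of at least $p/2$ chains, each layer having $\Omega(\rho mp)$ vertices. The layers selected for different bags are distinct. Different chains are nonadjacent in $G$, so
$$fill(H)=\Omega(m)\cdot\Omega(p^2)\cdot\Omega\big((\rho mp)^2\big)=\Omega(\rho^2m^3s^2).$$
Comparison with (8) gives the stated ratio. Finally, two chains, a common neighbor in $Q$ and a vertex of $Z$ contain a chordless cycle, so $\phi>0$. □

Since $mts(H)\le tts(H)$, Theorem 3 applies to both table size objectives. In these networks $\log_2\tau=\Omega(\varepsilon^{-5})$, so an additional factor $\mathcal O(\varepsilon^{-12})$ in the table size is absorbed by doubling $\varepsilon$. With $\rho=1$, the theorem also shows that Corollary 1 needs a factor $\Omega(\varepsilon^{-2})$.

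The last bound persists when all edges are counted. Take $\rho=1$ and identify the sets $Q$ in $m$ copies of $G$. The treewidth is unchanged, and the elimination used for (8) produces $\mathcal O(m^2s^2)$ edges in total. A triangulation with clique number at most $(m+5)s$ needs $\Omega(m^3s^2)$ fill-in edges in each copy, giving a ratio of $\Omega(m^2)$. Thus the linear trade-off for interval supergraphs [7] does not extend to triangulations.

## 7. Conclusions

We have proposed a polynomial-time algorithm that merges a triangulation with small tables and a triangulation with small fill-in. When the logarithms of the state space sizes have bounded ratio, one triangulation has total table size $\mathcal O_\varepsilon(\tau^{1+\varepsilon})$ and fill-in within a constant factor of the minimum, for every fixed $\varepsilon>0$. The corresponding statement for treewidth holds for all graphs. In both cases, the fill-in factor is independent of the size, degree and treewidth of the network.

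The quadratic dependence on $\rho$ is optimal. We have not determined the dependence on $\varepsilon$: the fill-in factor lies between $\Omega(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-3})$. The extra factor in the upper bound enters at the second marking stage.

The algorithm takes its two triangulations as input, so it complements exact searches such as those of [4,5] and does not replace them. Its constants are large, and its practical performance has not been evaluated.
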